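# A Common Refinement Theorem for Causal Mechanisms, with Guarantees for Counterfactual Generation

Claude

*Autonomous unpublished manuscript*

## Abstract

Counterfactual generation changes the style of a sample and keeps its content. When content and style are dependent, existing guarantees restrict the generator, for example by requiring style to affect few observed coordinates. We ask what follows instead from the premise that causal mechanisms change independently across domains. We prove that any two factorizations of the same data into independently changing mechanisms have a common refinement, so irreducible mechanisms are unique up to order. The data may be discrete or continuous, and the encoders need only be measurable. No variability, support or genericity condition is placed on the changes. We assume only that domain shifts are light-tailed, which holds whenever the KL divergence between domains is bounded. On finite sample spaces the tail condition is sharp: super-exponential tails suffice and no exponential rate does. Under completeness conditions, the theorem identifies the content, the exogenous style and the generated counterfactual, even when style influences every observed coordinate.

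## 1 Introduction

Counterfactual generation underlies style transfer and image translation. Its main difficulty is that neither the content nor the style is observed. The two are also dependent, and the dependence differs between domains: the same dish draws different adjectives from different groups of diners.

Yan et al. (2023) formulated this problem and obtained identifiability by assuming that style influences the data more sparsely than content does. They note that this may fail for images, and they suggest using the structure of the changes across domains instead. Their theory leaves two further questions. It needs a differentiable generator, although text is discrete. It also identifies the style only as a block, whereas their method intervenes on the exogenous variable behind the style.

Their causal graph suggests a different source of information. The domain enters twice, through the distribution of content and through the conditional distribution of style. The principle of independent causal mechanisms says that these two changes should be unrelated (Schölkopf et al., 2021). For observed variables this principle orients an edge. For latent variables it must do much more, since every function of the data is a candidate for the content. Can the same data split into independently changing mechanisms in two incompatible ways?

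For linear mixtures, the analogous question is answered by the Darmois–Skitovich theorem, on which independent component analysis rests (Comon, 1994): incompatible decompositions require a Gaussian component. We prove a counterpart for causal mechanisms. Our contributions are the following. 1) Under light-tailed shifts, all causal factorizations have a common refinement (Theorem 1), and irreducible mechanisms are unique (Corollary 1). 2) The tail condition is sharp for discrete data, where the Dirichlet law plays the part of the Gaussian (Proposition 1). 3) With sufficient variation across domains, the content (Theorem 2), the exogenous style (Theorem 3) and the counterfactual (Corollary 2) are identified without any sparsity.

## 2 Related work

**Latent-variable identification.** Kong et al. (2022) and Shrestha and Fu (2025) identify a content that is independent of style and invariant over domains. Dependent factors have been handled through conditions on the derivatives of the generator (Yan et al., 2023; Matthes et al., 2025; Timilsina et al., 2026). When all mechanisms may change, Jin and Syrgkanis (2023) treat linear models, and Zhang et al. (2024) recover the latent Markov network. Ng et al. (2026) recover the latent graph for additive and heteroscedastic noise models under smooth mixing.

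**Independent changes.** Huang et al. (2020) and Guo et al. (2023) use independent changes to find the graph among observed variables. Reizinger et al. (2025) relate this view to representation learning. In statistics the property is called a Bayesian cut (Florens et al., 1990), neutrality (Connor and Mosimann, 1969), or global parameter independence (Spiegelhalter and Lauritzen, 1990).

The closest results are those of Geiger and Heckerman (1997, 2002). They characterize the Dirichlet and normal–Wishart laws by parameter independence under different orderings of given variables; see also Bobecka and Wesołowski (2007). We compare arbitrary statistics in an arbitrary dominated model. Their examples show that our tail condition cannot be dropped.

## 3 Independently Changing Mechanisms for Counterfactual Generation

**Data-generating process.** A domain $u$ is drawn at random, and samples in that domain follow

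$$c\sim P_u(dc),\qquad s\sim P_u(ds\mid c),\qquad x=g(c,s). \tag{1}$$

All spaces are standard Borel, and $g$ is measurable and injective. The two mechanisms have positive, jointly measurable densities with respect to fixed $\sigma$-finite measures. They depend on independent components of $u$, so both may change in every domain. The learner sees the law $P_u$ of $x$ in each domain.

**Cuts.** This independence can be stated without latent variables. Let $\nu=\mathbb E P_u$ be the pooled law on the sample space $\mathcal X$, where $\mathbb E$ averages over domains. Throughout, $P_u$ has a positive density $p=dP_u/d\nu$. Integrals with no stated measure are against $\nu$, and $\sigma$-algebras on $\mathcal X$ contain the $\nu$-null sets.

A *random density* is a positive random element $k$ of $L^1(\nu)$ with $\int k=1$ and $\mathbb Ek=1$. For a $\sigma$-algebra $\mathcal F$, let $\mathsf F$ be conditional expectation given $\mathcal F$ under $\nu$, and put $p_{\mathcal F}=\mathsf Fp$. Then $p_{\mathcal F}$ describes the marginal law on $\mathcal F$, and $p/p_{\mathcal F}$ describes the conditional law given $\mathcal F$. We call $\mathcal F$ a **cut** if

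$$p_{\mathcal F}\quad\text{and}\quad p/p_{\mathcal F}\quad\text{are independent.}$$

Both are then random densities. In (1), $\sigma(c)$ is a cut.

**Causal factorizations.** A *causal factorization* is a chain $\mathcal F_0\subseteq\dots\subseteq\mathcal F_n$, from the trivial to the full $\sigma$-algebra, whose *mechanisms* $b_i=p_{\mathcal F_i}/p_{\mathcal F_{i-1}}$ are mutually independent. Every $\mathcal F_i$ is then a cut. Any latent causal model with independently changing mechanisms gives such a chain, by listing its variables in causal order.

A random density is *irreducible* if it is not identically 1 and is not a product of two independent random densities that both differ from 1.

## 4 Identifiability of the Mechanisms and the Latent Variables

We first treat the mechanisms, without assuming any latent-variable model. We then turn to the content and the style.

### 4.1 Common Refinement for Mechanism Identification

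**Assumption 1 (Light shifts).** At least one of the following holds.

- (a) There is $\Delta<\infty$ such that $\mathrm{KL}(p\,\|\,p')\le\Delta$ almost surely, where $p'$ is an independent copy of $p$.
- (b) We have $\log p(x)=\tau_0(x)+\sum_{j\ge1}Y_j\tau_j(x)+Y_0$, where $Y_0$ is a normalizing constant. The $\tau_j$ are deterministic, $|\tau_j|\le j^{-2}$ for $j\ge1$, and $Y=(Y_j)_{j\ge1}\in\ell^2$ satisfies $\mathbb Ee^{t\|Y\|}<\infty$ for all $t$.

**Theorem 1 (Common refinement).** *Under Assumption 1, let $\mathcal F_1,\dots,\mathcal F_r$ be any cuts. Their intersection is a cut. Moreover, there are mutually independent random densities $k_S$, $S\subseteq\{1,\dots,r\}$, each a function of $p$, such that almost surely*

$$p=\prod_S k_S,\qquad p_{\mathcal F_i}=\prod_{S\ni i}k_S\quad(1\le i\le r).$$

**Corollary 1 (Uniqueness of mechanisms).** *Under Assumption 1, let $(b_i)$ and $(\hat b_j)$ be the mechanisms of two causal factorizations. There are independent random densities $k_{ij}$ with*

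$$b_i=\prod_j k_{ij},\qquad \hat b_j=\prod_i k_{ij}.$$

*If the $b_i$ are irreducible, each $\hat b_j$ is a product of some of them. If the $\hat b_j$ are also irreducible, the two lists agree up to order.*

**Proposition 1 (Sharpness).** *For finite $\mathcal X$, Assumption 1(b) holds if and only if $\mathbb E\exp(t\,\mathrm{KL}(p\,\|\,p'))<\infty$ for all $t$. For every $t_0$ there is a model on four points in which this moment is finite for $t\le t_0$ and the conclusion of Theorem 1 fails.*

The proofs are in Appendices A.1–A.4.

**Interpretation.** Two models that fit the data with independently changing mechanisms can group and order the same underlying changes differently. They cannot mix them. In particular, each irreducible mechanism's contribution to the likelihood ratio between two domains is determined, even though all mechanisms change at once.

The proof reweights the domains so that one candidate content keeps its variation while the other becomes almost constant, apart from what the two share. A spectral gap turns this approximate statement into an exact orthogonality. Analytic continuation then removes the reweighting.

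**Discussion on assumptions.** Assumption 1 concerns only the observed distributions. Case (a) covers any finite collection of domains with finite divergences, and any compact subset of a regular exponential family pushed through any injective generator. Case (b) allows unbounded shifts, including logistic Gaussian processes whose $j$-th expansion term has amplitude at most $j^{-3}$. No minimum amount of variation is required.

**Contrast with prior work.** The multi-domain results in Section 2 need smooth mixing and sufficient variability, and they restrict the competing model. Theorem 1 needs neither condition and asks only that the competitor's mechanisms be independent. Unlike the characterizations of Geiger and Heckerman, it requires no density for the law of the domains and no prescribed relation between the cuts.

### 4.2 Domain-Varying Dependence for Content Identification

A family $Q_u$ of equivalent laws is *complete* if every bounded $\varphi$ with $\int\varphi\,dQ_u=0$ for almost every $u$ vanishes almost everywhere. A family of kernels $Q_u(\cdot\mid v)$ is *separated* if, for all $v\ne v'$ and bounded $\varphi,\psi$, the identity

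$$\int\varphi\,dQ_u(\cdot\mid v)=\int\psi\,dQ_u(\cdot\mid v')\quad\text{for almost every }u$$

forces $\varphi$ to be almost everywhere constant.

**Assumption 2 (Content identification).** (i) $P_u(dc)$ is complete. (ii) $P_u(ds\mid c)$ is separated.

**Theorem 2.** *Consider (1) under Assumptions 1 and 2. Let $\hat c$ be any measurable statistic of $x$ that generates a cut.*

*(a) There is an event $D\in\sigma(c)\cap\sigma(\hat c)$ such that $\hat c$ is a function of $c$ on $D$, and $c$ is a function of $\hat c$ off $D$.*

*(b) Suppose that $(\hat c,\hat s)=h(c,s)$. Let $h$ be either a bijection of a finite set $\mathcal C\times\mathcal S$ with counting measure, or a $C^1$ diffeomorphism of $\mathbb R^{d_c}\times\mathbb R^{d_s}$ with Lebesgue measure. Then $\hat c=h_c(c)$ for an invertible $h_c$.*

The proof is in Appendix A.5.

**Interpretation.** An estimated content can be coarser or finer than the true one, but it cannot exchange content information for style information. Once its size is fixed, it is the true content.

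**Discussion on assumptions.** Condition (i) is the usual bounded completeness. Condition (ii) says that the dependence really varies: no nontrivial style average at one content tracks a style average at another content across all domains. Both can hold with a finite-dimensional domain variable (Section 6).

**Contrast with prior work.** Part (b) gives the conclusion of Theorem 1 of Yan et al. (2023), with no condition on the Jacobian's support, and extends it to discrete data. Their theorem works in a single domain and ours needs many, so neither contains the other. Recovering a Markov network cannot give this conclusion when that network is complete.

### 4.3 Irreducible Mechanisms for Exogenous Style Identification

Let $s=(s_1,\dots,s_n)$ follow an unknown directed acyclic graph, listed in causal order. The mechanism of $s_j$ is a kernel $P_{u,j}(\cdot\mid v)$ with $v=(c,s_{\mathrm{pa}(j)})$ and a positive density. These mechanisms and $P_u(dc)$ depend on independent components of $u$. Let $b_j$ be the density of $P_{u,j}$ with respect to $\mathbb EP_{u,j}$.

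For real $s_j$ with continuous positive Lebesgue densities, define the exogenous style by

$$\tilde s_j=\Phi^{-1}\big(F_{u,j}(s_j\mid c,s_{<j})\big), \tag{2}$$

where $F_{u,j}$ is the conditional distribution function and $\Phi$ is the standard normal one. This is the Gaussian noise of an increasing autoregressive flow. Write $\check s$ for the result of applying (2) to estimated variables $(\hat c,\hat s)$.

**Assumption 3 (Style identification).** Each $P_{u,j}$ is separated and is complete at every $v$. Each $b_j$ is irreducible.

**Theorem 3.** *Let Assumptions 1, 2(i) and 3 hold.*

*(a) The cuts containing $\sigma(c)$ are exactly the $\sigma$-algebras $\sigma(c,s_A)$ with $A$ closed under taking parents.*

*(b) Suppose also that Assumption 2(ii) holds, that (2) is defined, and that $(\hat c,\hat s)=h(c,s)$ for a diffeomorphism as in Theorem 2(b). If $P_u(d\hat c)$ and the kernels $P_u(d\hat s_j\mid\hat c,\hat s_{<j})$ change independently, then*

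$$\check s_j=\varepsilon_j\,\tilde s_{\pi(j)}$$

*for a permutation $\pi$ and signs $\varepsilon_j$ that depend on neither the sample nor the domain.*

The proof is in Appendix A.6.

**Interpretation.** The exogenous style has the same meaning for all contents and domains, which is what transferring it requires. The variable $s$ itself is not identified, since $s+f(c)$ would serve equally well. With $c$ constant, part (a) applies to a general latent causal model and determines its number of variables and their ancestor relation.

**Discussion on assumptions.** Irreducibility prevents one node from hiding two mechanisms. It is not required of the content.

**Contrast with prior work.** Knowing the blocks $c$ and $s$ does not determine a multivariate exogenous variable, which can be rotated by an angle depending on $(c,u)$ (Nasr-Esfahany and Kiciman, 2023). Triangular maps remove this freedom when the coordinates and their order are given (Xi and Bloem-Reddy, 2023; Javaloy et al., 2023). We use the same final step, after recovering the triangular structure from the data.

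## 5 A Framework for Counterfactual Generation without Sparsity

**Estimation.** Use an invertible decoder and conditional autoregressive flows. Give each mechanism its own domain embedding, and place a product prior on the embeddings. Fit the joint law of groups of samples from a common domain. A model that matches this law for all group sizes matches the law of $P_u$, by de Finetti's theorem. Its mechanisms therefore form a causal factorization of the data, and Section 4 applies. No Jacobian penalty is involved.

**Style intervention.** Yan et al. (2023) keep the content of a sample, replace its exogenous style by the average over reference samples, and decode in the original domain.

**Corollary 2.** *Under the hypotheses of Theorem 3(b), this intervention produces the same output in the estimated and the true model. The references may come from any domains, outside a null set.*

*Proof.* The output is the unique point with the given content and the prescribed exogenous style. By Theorem 2, keeping $\hat c$ is the same as keeping $c$. By Theorem 3, the two exogenous styles differ by a fixed signed permutation, which commutes with averaging. ∎

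## 6 Examples

**Dense continuous generators.** Let

$$c\sim N(\mu,I),\qquad s_j=w_j^\top(1,c,s_{\mathrm{pa}(j)})+\tilde s_j,$$

with independent standard normal $\tilde s_j$. Let $\mu,w_1,\dots,w_n$ be independent bounded domain parameters with densities, and let $g$ be any measurable injection. Assumption 1(a) holds by compactness.

The Gaussian convolution of a bounded function is analytic and determines that function, which gives completeness. For $v\ne v'$, the two conditional means have a joint density. Equality of two such convolutions therefore forces both to be constant, which gives separation. For the whole block $s$, apply this argument after conditioning on the coefficients between style coordinates.

For irreducibility, suppose $b_j=kl$ with independent factors, and take independent copies $k',l'$. The products $kl,kl',k'l,k'l'$ are mechanisms with affine means $\mu_{11},\mu_{12},\mu_{21},\mu_{22}$. The identity $(kl)(k'l')=(kl')(k'l)$ gives $(\mu_{11}-\mu_{12})(\mu_{11}-\mu_{21})\equiv0$. Hence $l=l'$ or $k=k'$ almost surely, and by independence one factor equals 1. All three assumptions hold.

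**Discrete data.** Let $\mathcal C,\mathcal S$ be finite, and let $g$ be any injection into strings. Draw the log-odds of the content law and of the style table from independent nondegenerate Gaussians. Assumption 1(b) holds. Assumption 2 holds because the probability vectors have joint densities. So the partition of strings by content is identified among partitions into classes of size $|\mathcal S|$.

## 7 Conclusion and limitations

Under light-tailed shifts, factorizations into independently changing mechanisms are always compatible. This can replace sparsity of the generator as the basis for counterfactual generation.

The results are at the population level and give no sample or running-time bounds. Exact independence needs a population of domains, or a finite design containing all combinations of mechanisms. Completeness for continuous variables needs infinitely many domains. The tail threshold is settled only for finite sample spaces: we do not know whether exponential moments of all orders for the KL divergence suffice in general.

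## A Appendix

The space $L^1(\nu)$ is separable. We use jointly measurable versions of its random elements, and apply Fubini's theorem to pass between statements about them and their values. A random density satisfying Assumption 1 is called *light*.

### A.1 Reweighting the domains

**Lemma 1.** *If $p$ is light, then $\mathbb Ee^{t\|\log p\|_1}<\infty$ for all $t$. If also $p=kl$ for independent random densities, then $k$ is light.*

*Proof.* Note that $k=\mathbb E[p\mid k]$.

In case (a), joint convexity of KL gives $\mathrm{KL}(k\,\|\,k')\le\Delta$ and $\mathrm{KL}(1\,\|\,p)\le\Delta$. Thus $\|\log p\|_1=\mathrm{KL}(1\,\|\,p)+2\int\log^+p\le\Delta+2$.

In case (b), normalize $\int e^{\tau_0}=1$. The vector $\tau=(\tau_j)_{j\ge1}$ has norm at most 2, so $|\log p-\tau_0|\le4\|Y\|$. Since $\mathbb Ep=1$, the function $\tau_0$ is bounded, and

$$\|\log p\|_\infty\le C+4\|Y\|. \tag{3}$$

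Jensen's inequality gives $\mathbb E[\log p\mid k]\le\log k\le k$. So $\log k(x)$ is integrable over domains, and likewise $\log l(x)$. Hence $\log k=\mathbb E[\log p\mid k]-\mathbb E\log l$, which has form (b) with coefficients $\mathbb E[Y\mid k]$. ∎

For light $p$ and $\theta\in L^\infty(\nu)$, define the *tilt of $p$ by $\theta$* as

$$\mathbb E_\theta[Z]=\frac{\mathbb E\big[Ze^{\int\theta\log p}\big]}{\mathbb Ee^{\int\theta\log p}}.$$

If $\mathcal F$ is a cut, with $a=p_{\mathcal F}$ and $b=p/a$, then

$$\int\theta\log p=\int(\mathsf F\theta)\log a+\int\theta\log b. \tag{4}$$

So $a$ and $b$ stay independent under every tilt, and the new law of $a$ is its own tilt by $\mathsf F\theta$. This is the updating property of Spiegelhalter and Lauritzen (1990), applied to signed data.

Write $\Theta_{\mathcal F}=\{\theta\in L^\infty:\mathsf F\theta=0\}$. We say that $\theta_i\to\theta$ *boundedly* if the sequence is uniformly bounded and converges in measure. We need two facts.

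**(F1)** *If $\log k\in L^1$ and $\mathsf Fk=1$, the variables $\int\theta\log k$, $\theta\in\Theta_{\mathcal F}$, generate $\sigma(k)$.*

Indeed, they determine $w=\log k-\mathsf F\log k$, and $k=e^w/\mathsf Fe^w$.

**(F2)** *Let $\mathcal M=\mathcal F\cap\mathcal G$. For every $\mathcal G$-measurable $\theta\in\Theta_{\mathcal M}$, there are $\zeta_i\in\Theta_{\mathcal F}$ with $\mathsf G\zeta_i\to\theta$ boundedly.*

Take $\zeta_i=(I-\mathsf F)\sum_{0\le j<i}(\mathsf{GF})^j\theta$, so that $\mathsf G\zeta_i=\theta-(\mathsf{GF})^i\theta$. Von Neumann's alternating projection theorem says that $(\mathsf{GF})^i$ converges strongly in $L^2$ to the projection $\mathsf M$ onto the intersection of the two ranges. Since $\mathsf M\theta=0$, the claim follows. Burkholder (1961) used such alternation to intersect sufficient $\sigma$-algebras.

### A.2 Making the domains almost indistinguishable

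For a light $k$ and its tilt by $\theta$, put $\bar k=\mathbb E_\theta k$ and

$$\rho_k(\theta)=\sup\Big\{\operatorname{Var}_\theta\Big(\int kf\Big):\int\bar kf^2\le1\Big\}.$$

This is the squared maximal correlation between the domain and one sample.

**Lemma 2.** *Let $k$ be light, let $\mathsf Mk=1$, and let $\lambda>0$. There is a function $R\ge\rho_k$ on $\Theta_{\mathcal M}$ with $\inf R<\lambda$. It is continuous under bounded convergence and depends only on the tilted law of $k$.*

*Proof in case (a).* Tilting preserves null sets, so convexity gives $\mathrm{KL}(k\,\|\,\bar k)\le\Delta$. For $K>1$, the set $B=\{k>K\bar k\}$ therefore satisfies $\int_Bk\le(\Delta+1)/\log K$. Off $B$ we have $|k-\bar k|\le K\bar k$. By Cauchy–Schwarz,

$$\Big(\int(k-\bar k)f\Big)^2\le2K\|k-\bar k\|_1\int\bar kf^2+\frac{2(\Delta+1)}{\log K}\int kf^2 .$$

With $k'$ an independent copy under the tilt, we may thus take

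$$R(\theta)=2K\,\mathbb E_\theta\|k-k'\|_1+\frac{2(\Delta+1)}{\log K}.$$

It is continuous by dominated convergence. Fix $K$ so that the second term is below $\lambda/2$. It remains to make $\mathbb E_\theta\|k-k'\|_1$ arbitrarily small. We adapt the classical argument that a farthest point is exposed.

Let $d(k)=\mathrm{KL}(1\,\|\,k)$ have essential supremum $d^*\le\Delta$, and fix $\delta>0$. Choose $k_0$ with $\mathsf Mk_0=1$ and $d(k_0)>d^*-\delta$, such that $\log k_0$ lies in the $L^1$-support of $\log k$. Put

$$r_L=1-\mathsf M\min(k_0,L),\qquad q_L=\min(k_0,L)+r_L .$$

Then $q_L$ is bounded, $\mathsf Mq_L=1$, and $1\ge r_L\downarrow0$ as $L\to\infty$. Since $q_L\le k_0+r_L$,

$$\mathrm{KL}(q_L\,\|\,k_0)\le\int r_L\big(1+\log(1+1/k_0)\big)\longrightarrow0 .$$

Fix $q=q_L$ with $\mathrm{KL}(q\,\|\,k_0)<\delta$. The functional

$$S(k)=d(k)-\mathrm{KL}(q\,\|\,k)=\int(q-1)\log k-\int q\log q$$

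is continuous in $\log k\in L^1$. So $S>d^*-2\delta$ with positive probability.

The tilt by $t(q-1)\in\Theta_{\mathcal M}$ has weight proportional to $e^{tS}$. As $t\to\infty$, it gives probability tending to 1 to the event $S>d^*-3\delta$. On that event $\mathrm{KL}(q\,\|\,k)<3\delta$, so $\|k-q\|_1\le\sqrt{6\delta}$ by Pinsker's inequality. Since $\delta$ is arbitrary, this case is proved.

*Proof in case (b).* By Cauchy–Schwarz we may take

$$R=\int\frac{\mathbb E_\theta k(x)^2}{\mathbb E_\theta k(x)}\,\nu(dx)-1 .$$

Put $\tilde\tau=\tau-\mathsf M\tau$. Then $k=e^{\tau_0+\langle Y,\tilde\tau\rangle}W$, where $W$ is random and $\mathcal M$-measurable in $x$. Tilting by $\theta\in\Theta_{\mathcal M}$ is reweighting by $e^{\langle\eta,Y\rangle}$, with $\eta=\int\theta\tilde\tau$.

Regard $R$ as a function of $\eta\in\ell^2$. It is continuous by (3), and hence continuous under bounded convergence of $\theta$. Let $H$ be the closure of $\{\int\theta\tilde\tau:\theta\in\Theta_{\mathcal M}\}$. It suffices to show that $\inf_HR=0$.

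Every $y\perp H$ has $\langle y,\tilde\tau\rangle=0$ almost everywhere, because $\mathsf M\tilde\tau=0$. Thus $\tilde\tau(x)\in H$ for almost every $x$. Define

$$\Gamma(\eta,x)=\frac{\mathbb E[e^{\langle\eta,Y\rangle}W(x)k(x)]}{\mathbb E[e^{\langle\eta,Y\rangle}W(x)]}.$$

Using $\mathsf Mk=1$ for the first identity and the form of $k$ for the second,

$$\int\Gamma(\eta,x)\,\nu(dx)=1,\qquad 1+R(\eta)=\int\Gamma(\eta+\tilde\tau(x),x)\,\nu(dx).$$

We average over an almost translation-invariant law of $\eta$. Let $\xi$ have independent centred Laplace coordinates with scales $Lj^{-3/4}$, so that $\xi\in\ell^2$ almost surely. Since $|\tilde\tau_j|\le2j^{-2}$, the law of $\xi+\tilde\tau(x)$ is at most

$$\exp\Big(\sum_j2j^{-5/4}/L\Big)\le e^{10/L}$$

times the law of $\xi$. Let $\Pi$ be the orthogonal projection onto $H$. Then $\Pi\xi+\tilde\tau(x)=\Pi(\xi+\tilde\tau(x))$, so

$$\mathbb E_\xi[1+R(\Pi\xi)]\le e^{10/L}\,\mathbb E_\xi\int\Gamma(\Pi\xi,x)\,\nu(dx)=e^{10/L}.$$

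Letting $L\to\infty$ finishes the proof. ∎

### A.3 Proof for Theorem 1

**Lemma 3.** *Let $p$ be light with cuts $\mathcal F,\mathcal G$. Write $p=ab=\hat a\hat b$, where $a=p_{\mathcal F}$ and $\hat a=p_{\mathcal G}$. Put*

$$\mathcal M=\mathcal F\cap\mathcal G,\quad m=p_{\mathcal M},\quad\alpha=a/m,\quad\beta=\hat a/m,\quad k=p/(m\alpha\beta).$$

*Then $\mathcal M$ is a cut, $\beta=\mathsf Gb$, and $m,\alpha,\beta,k$ are independent random densities.*

*Proof.* **Step 1: $\mathcal M$ is a cut.** The density $m=\mathsf Ma=\mathsf M\hat a$ is a function of $a$ and also of $\hat a$. Jensen's inequality gives $\log m\in L^1$. By (4), a tilt by $\zeta\in\Theta_{\mathcal F}$ leaves the law of $a$ unchanged and tilts $\hat a$ by $\mathsf G\zeta$. So for every bounded Borel $\Psi$,

$$\mathbb E\big[\Psi(m)e^{\int\theta\log\beta}\big]=\mathbb E\Psi(m)\;\mathbb Ee^{\int\theta\log\beta}$$

holds for $\theta=\mathsf G\zeta$.

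By (F2), Lemma 1 applied to $\hat a$, and dominated convergence, it holds for all $\mathcal G$-measurable $\theta\in\Theta_{\mathcal M}$. As $\beta$ is $\mathcal G$-measurable, it holds on all of $\Theta_{\mathcal M}$. Uniqueness of Laplace transforms and (F1) show that $m$ is independent of $\beta$. Since $\hat b$ is independent of $(m,\beta)$, the density $m$ is independent of $p/m=\beta\hat b$.

Now put $p^\circ=p/m=\alpha b=\beta\hat b$. This is a light random density with cuts $\mathcal F,\mathcal G$ and corresponding marginals $\alpha,\beta$. From here on, tilts are tilts of $p^\circ$.

**Step 2: a spectral gap.** Fix $\zeta\in\Theta_{\mathcal F}$ and let $\mu=(\mathbb E_\zeta p^\circ)\nu$. On $L^2(\mu)$ define

$$T_\zeta f=\frac{\mathbb E_\zeta\big[p^\circ\int p^\circ f\big]}{\mathbb E_\zeta p^\circ},\qquad\text{so that}\qquad\langle T_\zeta f,\gamma\rangle_\mu=\mathbb E_\zeta\Big[\int p^\circ f\int p^\circ\gamma\Big].$$

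This is a positive self-adjoint contraction that fixes constants. It is the Gibbs-sampler operator studied by Diaconis et al. (2008).

Under the tilt, $\alpha$ and $b$ are independent and $\alpha$ keeps its law. Hence $\mu=\nu$ on $\mathcal F$, and for $\mathcal F$-measurable $f$,

$$T_\zeta f=\mathbb E\Big[\alpha\int\alpha f\Big]=:Tf,$$

which does not depend on $\zeta$. In the same way, independence of $\beta$ and $\hat b$ shows that $T_\zeta$ preserves $\mathcal G$-measurable functions. On those of $\mu$-mean zero, its norm is at most $\rho=\rho_\beta(\mathsf G\zeta)$.

For $\lambda>0$, let $V_\lambda$ be the spectral subspace of $T$ for $[\lambda,1]$ within the mean-zero part of $L^2(\mathcal F,\nu)$. Any $f\in V_\lambda$ can be written as $T^if_i$ with $\|f_i\|\le\lambda^{-i}\|f\|$. For $\mathcal G$-measurable $\gamma$ of $\mu$-mean zero,

$$|\langle f,\gamma\rangle_\mu|=|\langle f_i,T_\zeta^i\gamma\rangle_\mu|\le(\rho/\lambda)^i\|f\|\,\|\gamma\| .$$

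Also $f$ is orthogonal to constants. Therefore, if $\rho_\beta(\mathsf G\zeta)<\lambda$, then

$$\mathbb E\Big[e^{\int\zeta\log b}\int p^\circ f\gamma\Big]=0 \tag{5}$$

for all $f\in V_\lambda$ and all bounded $\mathcal G$-measurable $\gamma$.

**Step 3: removing the tilt.** Apply Lemma 2 to $\beta$, which is light and satisfies $\mathsf M\beta=1$. Since $R(\theta)=R(\mathsf G\theta)$, fact (F2) gives $\zeta_0\in\Theta_{\mathcal F}$ with $R(\mathsf G\zeta_0)<\lambda$.

Let $\zeta\in\Theta_{\mathcal F}$ be arbitrary. By continuity of $R$, equation (5) holds at $\zeta_0+t(\zeta-\zeta_0)$ for all small real $t$. Its left side is entire in $t$, by Lemma 1 and the bound

$$\mathbb E\Big(\int p^\circ f\gamma\Big)^2\le\|\gamma\|_\infty^2\int f^2 .$$

So (5) holds for every $\zeta\in\Theta_{\mathcal F}$. Uniqueness of Laplace transforms and (F1) give

$$0=\mathbb E\Big[\int p^\circ f\gamma\,\Big|\,b\Big]=\int bf\gamma .$$

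Letting $\gamma$ run through the indicators of a countable algebra generating $\mathcal G$, we get $\mathsf G(bf)=0$ almost surely.

**Step 4: $\beta$ is a function of $b$.** Let $V$ be the $L^1$-closure of the linear space $\bigcup_{\lambda>0}V_\lambda$. For $\mathcal F$-measurable $f$ we have $\|\mathsf G(bf)\|_1\le\|f\|_1$, since $\mathsf Fb=1$. By separability, almost surely $\mathsf G(bf)=0$ for all $f\in V$ simultaneously.

The space $V$ contains $Tf$ for every mean-zero $f\in L^2(\mathcal F)$. If a bounded $\mathcal F$-measurable $\varphi$ annihilates $V$, then

$$0=\int\varphi\,T\Big(\varphi-\int\varphi\Big)=\operatorname{Var}\Big(\int\alpha\varphi\Big),$$

so $\int(\alpha-1)\varphi=0$ almost surely. A closed subspace of the separable space $L^1(\mathcal F)$ is the common kernel of countably many such $\varphi$. Thus $\alpha-1\in V$ almost surely, and

$$\beta=\mathsf G(\alpha b)=\mathsf Gb .$$

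By symmetry, $\alpha=\mathsf F\hat b$.

**Step 5: independence.** We have $k=b/\beta=\hat b/\alpha$. The pair $(\beta,k)$ is a function of $b$, so it is independent of $\alpha$. The factor $k$ is a function of $\hat b$, so it is independent of $\beta$. All three are functions of $p^\circ$, so they are jointly independent of $m$. Finally, $\mathbb Ep=1$ gives $\mathbb Ek=1$, and $k=\mathbb E[p\mid k]$ gives $\int k=1$. ∎

*Proof of Theorem 1.* The claim about intersections follows from Lemma 3. In its notation,

$$\mathsf Ga=\mathbb E[\hat a\mid a]=m,\qquad a/m=\alpha,\qquad\mathsf Gb=\beta,\qquad b/\beta=k .$$

So every cut $\mathcal G$ of $p$ is a cut of both $a$ and $b$, and $p_{\mathcal G}=a_{\mathcal G}\,b_{\mathcal G}$.

We induct on $r$, the case $r=0$ being trivial. Take $\mathcal F=\mathcal F_r$. The densities $a$ and $b$ are light and have the cuts $\mathcal F_1,\dots,\mathcal F_{r-1}$. The induction hypothesis gives factors $a_S$ and $b_S$, which are functions of $a$ and $b$ respectively. Set $k_{S\cup\{r\}}=a_S$ and $k_S=b_S$. These are independent and have the required products. ∎

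### A.4 Proofs for Corollary 1 and Proposition 1

In Theorem 1 we have $k_S=\mathbb E[p\mid k_S]$, and therefore

$$\mathsf F_ik_S=\mathbb E[p_{\mathcal F_i}\mid k_S]=\begin{cases}k_S,&i\in S,\\1,&i\notin S.\end{cases} \tag{6}$$

*Proof of Corollary 1.* Apply Theorem 1 to all cuts in both chains. By (6), a factor $k_S$ other than 1 occurs in $p_{\mathcal F_i}$ exactly when it is $\mathcal F_i$-measurable. It thus enters each chain at one positive index and remains from then on. Let $k_{ij}$ be the product of the factors that enter the first chain at $i$ and the second at $j$. This gives the two products. If $b_i$ is irreducible, exactly one $k_{ij}$ in its row differs from 1. The same holds for columns. ∎

*Proof of Proposition 1.* Under Assumption 1(b), all the moments are finite by (3). Conversely, if they are finite, convexity shows that $\mathrm{KL}(1\,\|\,p)$, and hence $\|\log p\|_1$, has all exponential moments. On a finite set this gives (b), with $\tau_j=j^{-2}\mathbf 1_{\{x=j\}}$.

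Now let $x=(c,s)\in\{0,1\}^2$ and $P_u\sim\mathrm{Dirichlet}(\kappa,\kappa,\kappa,\kappa)$, with $\kappa>\max(t_0,0)$. Both $\sigma(c)$ and $\sigma(s)$ are cuts, because independent gamma variables of equal scale have a sum independent of their ratio. For $0\le t<\kappa$,

$$\mathbb Ee^{t\,\mathrm{KL}(p\|p')}\le\sum_x\mathbb E\,P_{u'}(x)^{-t}<\infty .$$

Suppose the conclusion of Theorem 1 held for these two cuts. By (6), $k_{\{1,2\}}$ is measurable for both, so it equals 1. With $\mathcal G=\sigma(s)$ and $b=k_{\{2\}}k_\emptyset$, we then get

$$p_{\mathcal G}=k_{\{2\}}=\mathsf G\,\mathbb E[p\mid k_{\{2\}},k_\emptyset]=\mathsf Gb .$$

So $P_u(s=1)$ would be a function of the style mechanism alone. But it is a mixture of the almost surely distinct numbers $P_u(s=1\mid c=0)$ and $P_u(s=1\mid c=1)$, with an independent nondegenerate weight. This is a contradiction. ∎

### A.5 Proof for Theorem 2

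**Lemma 4.** *In Lemma 3, suppose that the marginal laws on $\mathcal F$ are complete. For bounded $\mathcal G$-measurable $\gamma$, the conditional expectation $E_{P_u}[\gamma\mid\mathcal F]=\mathsf F(b\gamma)$ is $\mathcal M$-measurable for almost every $u$.*

*Proof.* We have

$$\int a\,\mathsf F(b\gamma)=\int p\gamma=\int m\beta\gamma=\int a\,\mathsf M(\beta\gamma).$$

The difference $\mathsf F(b\gamma)-\mathsf M(\beta\gamma)$ is bounded and $\mathcal F$-measurable. Since $\beta=\mathsf Gb$, it is a function of $b$, which is independent of $a$. Fix $b$ and apply completeness. ∎

*Proof of Theorem 2.* (a) Let $w=w(c)$ generate $\mathcal M=\sigma(c)\cap\sigma(\hat c)$. Let $D$ be the event that the $\nu$-conditional law of $c$ given $w$ is not a point mass. Off $D$, the content is a function of $w$, and hence of $\hat c$.

Draw $c,c'$ conditionally independently given $w$, and let $\gamma(c,s)$ be a bounded function of $\hat c$. By Lemma 4 and Fubini's theorem, almost every pair $(c,c')$ satisfies

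$$\int\gamma(c,s)\,P_u(ds\mid c)=\int\gamma(c',s)\,P_u(ds\mid c')\quad\text{for almost every }u .$$

For almost every $c$ in $D$, we have $c'\ne c$ with positive conditional probability. Separation then makes $\gamma(c,\cdot)$ almost everywhere constant. So $\hat c$ is a function of $c$ on $D$.

(b) In the finite case, part (a) says that intersecting classes of $c$ and $\hat c$ are nested. They have the same size, so they coincide.

In the smooth case, part (a) gives $\partial\hat c/\partial s=0$ almost everywhere on $D$, and $\partial c/\partial\hat s=0$ almost everywhere off $D$. At each point these two conditions are equivalent, since the inverse of a block triangular matrix with square diagonal blocks is block triangular. By continuity both hold everywhere. Thus $c$ and $\hat c$ are functions of each other. ∎

### A.6 Proof for Theorem 3

Call $A$ *ancestral* if it is closed under taking parents, and put $\mathcal F_A=\sigma(c,s_A)$. By independence, $\nu$ is the law obtained from the averaged mechanisms. It is equivalent to a product probability measure. For ancestral $A$,

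$$p_{\mathcal F_A}=p_{\sigma(c)}\prod_{j\in A}b_j,$$

so $\mathcal F_A$ is a cut.

**The laws on $\mathcal F_A$ are complete.** For $A=\emptyset$ this is Assumption 2(i). Otherwise let $j=\max A$, and let a bounded $\mathcal F_A$-measurable $f$ have mean zero in almost every domain. Fix the $j$-th mechanism and integrate out $s_j$. By independence and induction, the resulting function of $(c,s_{A\setminus\{j\}})$ vanishes almost everywhere. Fubini's theorem and completeness of $P_{u,j}(\cdot\mid v)$ give $f=0$.

**Proof of (a).** Let $\mathcal G\supseteq\sigma(c)$ be a cut. By Theorem 1, each $\mathcal G_j=\mathcal G\cap\sigma(c,s_{\le j})$ is a cut. We show by induction that it equals $\mathcal F_A$ for an ancestral $A\subseteq\{1,\dots,j\}$. This holds for $j=0$.

Suppose $\mathcal G_{j-1}=\mathcal F_A$. Write $y=(c,s_{<j})$, and let $\gamma(y,s_j)$ be bounded and $\mathcal G_j$-measurable. Under the product measure, let $y,y'$ share $(c,s_A)$ and be otherwise independent. Denote their parent values for node $j$ by $v,v'$. Lemma 4, applied to the cuts $\sigma(y)$ and $\mathcal G_j$, shows that almost every such pair satisfies

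$$\int\gamma(y,\cdot)\,dP_{u,j}(\cdot\mid v)=\int\gamma(y',\cdot)\,dP_{u,j}(\cdot\mid v')\quad\text{for almost every }u .$$

*Case 1: $\mathrm{pa}(j)\not\subseteq A$.* No style coordinate is constant, because no $b_i$ equals 1. So $v'\ne v$ with positive probability given $y$. Separation makes $\gamma$ a function of $y$, and thus $\mathcal G_j=\mathcal G_{j-1}$.

*Case 2: $\mathrm{pa}(j)\subseteq A$.* Then $v=v'$, and completeness gives $\gamma(y,\cdot)=\gamma(y',\cdot)$. Hence $\mathcal F_A\subseteq\mathcal G_j\subseteq\mathcal F_B$ for the ancestral set $B=A\cup\{j\}$. Write

$$b_j=\frac{p_{\mathcal G_j}}{p_{\mathcal F_A}}\cdot\frac{p_{\mathcal F_B}}{p_{\mathcal G_j}} .$$

Both factors are random densities, being conditional expectations of $p/p_{\mathcal F_A}$ and $p/p_{\mathcal G_j}$. The first is a function of $p_{\mathcal G_j}$ and the second of $p/p_{\mathcal G_j}$, so they are independent. By irreducibility, one of them is 1.

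It remains to note that if $\mathcal H\subseteq\mathcal H'\subseteq\mathcal F_B$ and $p_{\mathcal H}=p_{\mathcal H'}$, then $\mathcal H=\mathcal H'$. Indeed, for bounded $\mathcal H'$-measurable $f$,

$$\int p\,(f-\mathsf Hf)=\int p_{\mathcal H}(f-\mathsf Hf)=0,$$

and completeness on $\mathcal F_B$ gives $f=\mathsf Hf$. Thus $\mathcal G_j$ is $\mathcal F_A$ or $\mathcal F_B$.

**Proof of (b).** By Theorem 2, $\sigma(\hat c)=\sigma(c)$. The cuts $\sigma(\hat c,\hat s_{\le j})$, $0\le j\le n$, increase strictly. By (a), they correspond to ancestral sets that grow by one node at a time. So there is a causal order $\pi$ with

$$\sigma(\hat c,\hat s_{\le j})=\sigma(c,s_{\pi(1)},\dots,s_{\pi(j)}).$$

By continuity, $h$ and $h^{-1}$ are triangular in this order. The diagonal derivative $\partial\hat s_j/\partial s_{\pi(j)}$ never vanishes, so it has a constant sign $\varepsilon_j$.

Given its predecessors, $\hat s_j$ is therefore a strictly monotone function of $s_{\pi(j)}$. The law of $s_{\pi(j)}$ given its predecessors in any causal order is its own mechanism. Hence the two conditional distribution functions, evaluated at the sample, are equal if $\varepsilon_j=1$ and sum to 1 if $\varepsilon_j=-1$. Applying $\Phi^{-1}$ gives $\check s_j=\varepsilon_j\tilde s_{\pi(j)}$. ∎
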